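# A SHORT PROOF OF THE COMPACT LAW OF THE ITERATED LOGARITHM FOR AVERAGED STOCHASTIC APPROXIMATION ALGORITHMS

Claude

*Autonomous unpublished manuscript*

**Abstract.** Mokkadem and Pelletier obtained a multivariate compact law of the iterated logarithm for the averaged version of a convergent stochastic approximation algorithm with a stable linear part, regularly varying stepsizes and martingale noise. We give a short proof of their theorem under the same assumptions. One lemma on scalar-weighted averages of the noise serves for both time scales, and the rest of the argument is pathwise. The only law of the iterated logarithm quoted is Stout's, for real martingales with bounded increments.

*2020 Mathematics Subject Classification:* 62L20, 60F15.

*Key words:* Stochastic approximation, averaging, compact law of the iterated logarithm.

## 1. Introduction

The procedures of Robbins and Monro [16] and of Kiefer and Wolfowitz [5] locate a zero $z^*$ of a function $h:\mathbb R^d\to\mathbb R^d$ from noisy data. Both have the form

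$$Z_n=Z_{n-1}+\gamma_n\big[h(Z_{n-1})+R_n+c_n^{-1}\varepsilon_n\big],\tag{1}$$

where $(\varepsilon_n)$ is a martingale noise, $(R_n)$ is a perturbation, and $(\gamma_n)$, $(c_n)$ are positive nonrandom sequences. Laws of the iterated logarithm for $(Z_n)$ can be found in Pelletier [12], Koval and Schwabe [6], and Mokkadem and Pelletier [7].

Ruppert [17] and Polyak [14] discovered that averaging the iterates makes Robbins–Monro's algorithm asymptotically efficient. Dippon and Renz [1] treated Kiefer–Wolfowitz's algorithm by weighted averages. Mokkadem and Pelletier [9] covered both kinds of average by coupling (1) with

$$Y_n=(1-\beta_n)Y_{n-1}+\beta_nZ_n.\tag{2}$$

For the arithmetic average, Pelletier [13] proved a law of the iterated logarithm in each fixed direction. Xie, Jin, Liang and Zhang [21] later gave an almost sure Gaussian approximation with rates, for polynomial stepsizes and no perturbation. The compact law for the general scheme (1)–(2) is the main theorem of Mokkadem and Pelletier [10].

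The proof in [10] splits $Y_n-z^*$ into five terms. The martingale term is coupled with Gaussian variables through the invariance principle of Morrow and Philipp [11]. For the four other terms, the reader is referred to the proofs in [9]. The limit set is then identified with the help of an argument from [7] and of a second algorithm in dimension $d+1$.

Our purpose is to prove the same theorem, under its original assumptions (A1)–(A7) below, by a shorter route. We study only the scalar-weighted average of the noise

$$U_n=(1-a_n)U_{n-1}+a_nc_n^{-1}\varepsilon_n,$$

and we use it twice. With $a_n=\gamma_n$, subtracting it from (1) removes the noise, and a one-step contraction bounds $Z_n-z^*$. With $a_n=\beta_n$, it removes the noise from (2), and the Stolz–Cesàro theorem gives the limit of what remains. No invariance principle and no earlier convergence rate for stochastic algorithms is needed.

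The individual devices have precedents. Scalar averages of the noise appear in convergence proofs such as those of Tsitsiklis [19] and of Wang, Chong and Kulkarni [20]. The bound in Lemma 2 is of a known type: in [8, Section 3.1], it is obtained for a symmetric linear part by subtracting a sum weighted by matrix exponentials, which requires a law of the iterated logarithm of its own. The correction term in the proof of Lemma 3 is a one-step form of the summation by parts that is customary in averaging (see [15, 10]). Filling the ball by means of an extra coordinate is Finkelstein's idea [3, Lemma 2], also used in [10]. What we add is an arrangement in which a single lemma on the noise does all the probabilistic work.

Section 2 contains the assumptions and the theorem, and Section 3 the proof.

## 2. Assumptions and main result

Following Galambos and Seneta [4], we write $(u_n)\in\mathcal{GS}(g)$ when $(u_n)$ is positive, nonrandom, and

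$$\frac{u_{n-1}}{u_n}=1-\frac gn+o\Big(\frac1n\Big).$$

Exponents add under products and are multiplied under powers, and $\ln u_n/\ln n\to g$. The Euclidean norm is denoted by $\|\cdot\|$, and the closed unit ball of $\mathbb R^d$ by $\mathcal B$.

The sequences $(R_n)$ and $(\varepsilon_n)$ are adapted to a filtration $(\mathcal F_n)$, and $s_n=\sum_{k=1}^n\gamma_k$. The assumptions are those of [10].

**(A1)** $Z_n\to z^*$ a.s.

**(A2)** For some $\eta>1$, $h(z)=H(z-z^*)+O(\|z-z^*\|^\eta)$ near $z^*$, and all eigenvalues of the matrix $H$ have negative real part.

**(A3)** Either $(c_n)\in\mathcal{GS}(-\tau)$ with $0<\tau<1/2$, or $c_n\equiv1$ and $\tau=0$.

**(A4)**
- (i) $(\gamma_n)\in\mathcal{GS}(-\alpha)$ with $1/2<\alpha\le1$.
- (ii) $n\gamma_n/\ln s_n\to\infty$.
- (iii) $n\gamma_n^\eta c_n^{2(1-\eta)}(\ln s_n)^\eta\to0$.

**(A5)** One of the following holds.
- (C1) $v_nR_n\to\rho$ a.s., for some $\rho\in\mathbb R^d\setminus\{0\}$ and some $(v_n)\in\mathcal{GS}(v^*)$ with $v^*>0$.
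- (C2) $v_nR_n\to\rho=0$ a.s., with $v_n=\sqrt{nc_n^2/\ln\ln n}$.

**(A6)**
- (i) $\mathbb E(\varepsilon_n|\mathcal F_{n-1})=0$.
- (ii) $\mathbb E(\varepsilon_n\varepsilon_n^T|\mathcal F_{n-1})\to\Gamma$ a.s., where $\Gamma$ is nonrandom and positive definite.
- (iii) $\sup_n\mathbb E\|\varepsilon_n\|^m<\infty$ for some $m>2/\alpha$.

**(A7)** $(\beta_n)\in\mathcal{GS}(-1)$ and $n\beta_n\to1-2\tau$.

Set

$$b=1-2\tau,\qquad \ell_n=\sqrt{\frac{nc_n^2}{2\ln\ln n}}.$$

**Theorem 1** (Mokkadem and Pelletier [10]). *Let $(Y_n)$ be given by (1)–(2). Assume (A1)–(A7), and suppose that $v_n^{-2}nc_n^2/\ln\ln n\to c\in[0,\infty]$.*

1) *If $c=\infty$, then*
$$v_n(Y_n-z^*)\to-\frac{b}{b-v^*}H^{-1}\rho\quad\text{a.s.}$$

2) *If $c=0$, then almost surely $(\ell_n(Y_n-z^*))$ is relatively compact, with limit set*
$$\{x\in\mathbb R^d\,;\ b^{-1}x^TH^T\Gamma^{-1}Hx\le1\}.$$

3) *If $0<c<\infty$, then almost surely $(\ell_n(Y_n-z^*))$ is relatively compact, with limit set*
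$$\big\{x\in\mathbb R^d\,;\ b^{-1}(x+\sqrt{2c}\,H^{-1}\rho)^TH^T\Gamma^{-1}H(x+\sqrt{2c}\,H^{-1}\rho)\le1\big\}.$$
*In this case the strong convergence rate is optimal, in the sense of Remark 1.*

**Remark 1.** In [10], optimality means the largest rate together with the smallest limit set. We spell out and check both comparisons. They play no part in Section 3.

*The rate.* In all three cases, the stated limits show that the exact rate is $\min(v_n,\ell_n)$. It never exceeds the rate $\ell_n$ of the unperturbed algorithm, and Part 3 attains $\ell_n$. If the perturbation depends on $(c_n)$ through $v_n=c_n^{-k}$ with $k>0$ ($k=2$ for Kiefer–Wolfowitz's algorithm), then

$$\min(v_n,\ell_n)\le v_n^{1/(k+1)}\ell_n^{k/(k+1)}=\Big(\frac n{2\ln\ln n}\Big)^{k/(2k+2)}.$$

This bound is free of $(c_n)$, and its order is attained in Part 3 but not in Parts 1 and 2.

*The limit set.* The ellipsoid is a translate of $\Sigma^{1/2}\mathcal B$, where $\Sigma=bH^{-1}\Gamma[H^{-1}]^T$. The usual benchmark (see [2]) is (1) with a matrix stepsize $G/n$ such that $M=GH+\frac b2I$ is stable. Its asymptotic covariance $\Sigma_G$ solves $M\Sigma_G+\Sigma_GM^T=-G\Gamma G^T$. Substitution gives

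$$M(\Sigma_G-\Sigma)+(\Sigma_G-\Sigma)M^T=-Q,\qquad Q=(G+bH^{-1})\Gamma(G+bH^{-1})^T.$$

Hence $\Sigma_G-\Sigma=\int_0^\infty e^{tM}Qe^{tM^T}dt$ is positive semidefinite, and $\Sigma^{1/2}\mathcal B\subset\Sigma_G^{1/2}\mathcal B$. Equality holds for $G=-bH^{-1}$.

## 3. Proof of Theorem 1

After a translation, we may take $z^*=0$. By (A4)(ii), the increasing sequence $(\ln s_n)$ is eventually positive. Therefore $n\gamma_n\to\infty$ and $s_n\to\infty$. In particular, the ratio of consecutive terms of any $\mathcal{GS}$ sequence is $1+o(\gamma_n)$.

To treat the three parts together, set

$$(w_n,\omega,r)=\begin{cases}(v_n,\ v^*,\ \rho)&\text{if }c=\infty,\\[2pt] (\ell_n,\ b/2,\ \sqrt{c/2}\,\rho)&\text{if }c<\infty.\end{cases}$$

We have $\ell_n/v_n\to\sqrt{c/2}$. If $c=\infty$, then (C1) holds, because (C2) gives $c=1$; moreover $v_n=o(\ell_n)$, which forces $v^*\le b/2$. In every case, therefore,

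$$(w_n)\in\mathcal{GS}(\omega),\qquad 0<\omega\le b/2,\qquad w_n=O\big(\sqrt{nc_n^2}\big),\qquad w_nR_n\to r\ \text{ a.s.}\tag{3}$$

Fix $n_0$ such that $\gamma_n<1$ and $\beta_n<1$ for $n>n_0$. For $a=\gamma$ and for $a=\beta$, define

$$U^a_{n_0}=0,\qquad U^a_n=(1-a_n)U^a_{n-1}+a_nc_n^{-1}\varepsilon_n\quad(n>n_0).$$

Unless indicated otherwise, sums and products start at $n_0+1$. The proof rests on three lemmas, each stated under the assumptions of Theorem 1.

**Lemma 1.** *Let $(a,\lambda)$ be $(\gamma,2)$ or $(\beta,1)$, and set $A_n=\sum_{k=1}^na_k$. Almost surely, the sequence*

$$\sqrt{\frac{\lambda c_n^2}{2a_n\ln A_n}}\;U_n^a$$

*is bounded and has limit set $\Gamma^{1/2}\mathcal B$.*

**Lemma 2.** *Almost surely, $Z_n=O(\delta_n)$, where $\delta_n=\sqrt{\gamma_nc_n^{-2}\ln s_n}+w_n^{-1}$.*

**Lemma 3.** *Almost surely, $w_n\big(HY_n+U_n^\beta\big)\to-\dfrac{b}{b-\omega}\,r$.*

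We first derive the theorem, and then prove the lemmas in order.

### 3.1. Proof of Theorem 1

By (A7), $\beta_n\sim b/n$ and $\ln\sum_{k=1}^n\beta_k\sim\ln\ln n$. Lemma 1 thus shows that, almost surely, $(\ell_nU_n^\beta)$ is bounded and has the symmetric limit set

$$\mathcal E=\{x\in\mathbb R^d\,;\ x^T\Gamma^{-1}x\le b\}.$$

If $c=\infty$, then $v_nU_n^\beta\to0$ a.s., and Lemma 3 gives Part 1. If $c<\infty$, Lemma 3 reads

$$H\big(\ell_nY_n+\sqrt{2c}\,H^{-1}\rho\big)=-\ell_nU_n^\beta+o(1)\quad\text{a.s.}$$

So $(\ell_nY_n)$ is bounded, with limit set $H^{-1}\mathcal E-\sqrt{2c}\,H^{-1}\rho$. This gives Parts 2 and 3. ∎

### 3.2. Proof of Lemma 1

We use the following form of the martingale version of Kolmogorov's law.

**Stout's theorem** [18]. *Let $(\xi_n)$ be real martingale differences with $|\xi_n|\le t_n$, where $t_n$ is nonrandom, and let $V_n=\sum_{k\le n}\mathbb E(\xi_k^2|\mathcal F_{k-1})$. If $V_n\to\infty$ and $t_n^2V_n^{-1}\ln\ln V_n\to0$ a.s., then*

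$$\limsup_{n\to\infty}\frac{\sum_{k\le n}\xi_k}{\sqrt{2V_n\ln\ln V_n}}=1\quad\text{a.s.}$$

*The weights.* Set $P_n=\prod_{k\le n}(1-a_k)^{-1}$ and $q_n=P_n^2a_nc_n^{-2}$. Then

$$P_nU_n^a=\sum_{k\le n}\sqrt{a_kq_k}\;\varepsilon_k.$$

The ratio $a_{n-1}c_{n-1}^{-2}/(a_nc_n^{-2})$ equals $1+o(a_n)$ if $a=\gamma$. It equals $1+a_n+o(a_n)$ if $a=\beta$, because $(\beta_nc_n^{-2})\in\mathcal{GS}(-b)$. Multiplying by $(1-a_n)^2$, we get $q_{n-1}/q_n=1-\lambda a_n+o(a_n)$ in both cases. Since $A_n\to\infty$, it follows that

$$q_n-q_{n-1}\sim\lambda a_nq_n,\qquad \ln q_n\sim\lambda A_n.\tag{4}$$

In particular, $(q_n)$ eventually increases to infinity.

Enlarge the probability space and the filtration by a sequence $(\sigma_n)$ of independent symmetric signs, independent of everything else. The vectors $\tilde\varepsilon_n=(\Gamma^{-1/2}\varepsilon_n,\sigma_n)\in\mathbb R^{d+1}$ satisfy (A6) with the identity matrix in place of $\Gamma$. Set

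$$X_n=\sqrt{\frac{\lambda}{2q_n\ln A_n}}\;\sum_{k\le n}\sqrt{a_kq_k}\;\tilde\varepsilon_k.$$

The first $d$ coordinates of $X_n$ form the sequence of the lemma, multiplied by $\Gamma^{-1/2}$.

*One direction.* We show that, for each unit vector $u\in\mathbb R^{d+1}$,

$$\limsup_{n\to\infty}u^TX_n=1\quad\text{a.s.}\tag{5}$$

Choose $p$ with $1/m<p<\alpha/2$. For both choices of $a$, we have $a_nn^{2p}\ln n\to0$. Write $e_n=u^T\tilde\varepsilon_n=e_n'+e_n''$, where

$$e_n'=e_n\mathbf 1_{\{|e_n|\le n^p\}}-\mathbb E\big(e_n\mathbf 1_{\{|e_n|\le n^p\}}\big|\mathcal F_{n-1}\big).$$

Both parts are martingale differences, $|e_n'|\le2n^p$, and

$$a_n\mathbb E(e_n''^{\,2})\le a_n\mathbb E\big(e_n^2\mathbf 1_{\{|e_n|>n^p\}}\big)=O\big(n^{-2p}\,n^{-p(m-2)}\big)=O(n^{-pm}).$$

As $pm>1$, the series $\sum\sqrt{a_n}\,e_n''$ and $\sum a_n\mathbb E(e_n''^{\,2}|\mathcal F_{n-1})$ converge a.s. Kronecker's lemma gives, almost surely,

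$$\sum_{k\le n}\sqrt{a_kq_k}\,e_k''=o(\sqrt{q_n}),\qquad \sum_{k\le n}a_kq_k\,\mathbb E(e_k''^{\,2}|\mathcal F_{k-1})=o(q_n).\tag{6}$$

On the other hand, $\mathbb E(e_n^2|\mathcal F_{n-1})\to1$ a.s., so (4) and the Stolz–Cesàro theorem give $\sum_{k\le n}a_kq_k\mathbb E(e_k^2|\mathcal F_{k-1})\sim q_n/\lambda$. By (6) and Minkowski's inequality,

$$V_n:=\sum_{k\le n}a_kq_k\,\mathbb E(e_k'^{\,2}|\mathcal F_{k-1})\sim q_n/\lambda\quad\text{a.s.}$$

By (4), $\ln\ln V_n\sim\ln A_n=O(\ln n)$. Stout's theorem applies to $\xi_n=\sqrt{a_nq_n}\,e_n'$ with $t_n=2n^p\sqrt{a_nq_n}$, since

$$t_n^2V_n^{-1}\ln\ln V_n=O(a_nn^{2p}\ln n)\to0\quad\text{a.s.}$$

Together with the first estimate in (6), it yields (5).

*The limit set.* Almost surely, (5) holds for all $u$ in a countable dense subset of the unit sphere that contains the basis vectors and their opposites. Then $(X_n)$ is bounded, and (5) extends by continuity to every unit vector.

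Every limit point $x$ of $(X_n)$ therefore satisfies $\|x\|\le1$. For each unit vector $u$, some limit point satisfies $u^Tx=1$, and this forces $x=u$. So the limit set of $(X_n)$ contains the unit sphere of $\mathbb R^{d+1}$ and lies in the unit ball. Both the sphere and the ball project onto $\mathcal B$. As $(X_n)$ is bounded, its first $d$ coordinates have limit set $\mathcal B$. This conclusion does not involve the signs, so it holds on the original probability space. ∎

### 3.3. Proof of Lemma 2

From here on, we work on a fixed path outside a null set, and constants may depend on the path. Set $\zeta_n=h(Z_{n-1})-HZ_{n-1}$. By (A1) and (A2),

$$\zeta_n=O(\|Z_{n-1}\|^\eta)=o(\|Z_{n-1}\|).$$

By (A2), $I+tH$ has spectral radius less than $1$ for some small $t>0$. The norm $|x|=\sum_{k\ge0}\|(I+tH)^kx\|$ satisfies

$$|(I+tH)x|=|x|-\|x\|\le(1-3\mu t)|x|$$

for some $\mu>0$. By convexity, $|(I+\gamma_nH)x|\le(1-3\mu\gamma_n)|x|$ as soon as $\gamma_n\le t$.

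Since $0\le\ln s_n-\ln s_{n-1}\le\gamma_n/s_{n-1}=o(\gamma_n)$, and the other sequences entering $\delta_n$ are $\mathcal{GS}$ sequences, we have

$$\delta_{n-1}/\delta_n=1+o(\gamma_n).\tag{7}$$

Moreover, $U_n^\gamma=O(\delta_n)$ by Lemma 1, and $R_n=O(\delta_n)$ by (3).

The noise cancels in the recursion for $\Delta_n=Z_n-U_n^\gamma$:

$$\Delta_n=(I+\gamma_nH)\Delta_{n-1}+\gamma_n\big[(I+H)U^\gamma_{n-1}+R_n+\zeta_n\big].$$

For large $n$, $|\zeta_n|\le\mu|\Delta_{n-1}|+\mu|U^\gamma_{n-1}|$, and hence

$$|\Delta_n|\le(1-2\mu\gamma_n)|\Delta_{n-1}|+C\gamma_n\delta_n.$$

Dividing by $\delta_n$ and using (7), we obtain, for large $n$,

$$\frac{|\Delta_n|}{\delta_n}\le(1-\mu\gamma_n)\frac{|\Delta_{n-1}|}{\delta_{n-1}}+C\gamma_n\le\max\Big\{\frac{|\Delta_{n-1}|}{\delta_{n-1}},\ \frac C\mu\Big\}.$$

Thus $\Delta_n=O(\delta_n)$, and so $Z_n=O(\delta_n)$. ∎

### 3.4. Proof of Lemma 3

By (3), (A4)(ii) and (A4)(iii),

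$$\begin{aligned}\frac{w_n\delta_n}{n\gamma_n}&=O\Big(\sqrt{\frac{\ln s_n}{n\gamma_n}}+\frac1{n\gamma_n}\Big)\to0,\\[4pt] w_n\delta_n^\eta&=O\Big(\sqrt{n\gamma_n^\eta c_n^{2(1-\eta)}(\ln s_n)^\eta}+w_n^{1-\eta}\Big)\to0.\end{aligned}\tag{8}$$

Set $K_n=\beta_n(\gamma_n^{-1}I+H)$. Equation (1) can be written as

$$K_n(Z_n-Z_{n-1})=\beta_n\big(HZ_n+\zeta_n+R_n+c_n^{-1}\varepsilon_n\big).$$

Combining this with (2), we see that $D_n=HY_n+U_n^\beta-K_nZ_n$ satisfies

$$D_n=(1-\beta_n)D_{n-1}+\beta_nF_n,\qquad F_n=-R_n-\zeta_n+\beta_n^{-1}\big[(1-\beta_n)K_{n-1}-K_n\big]Z_{n-1}.$$

The two coefficients $\beta_n/\gamma_n$ and $\beta_n$ of $K_n$ are $\mathcal{GS}$ sequences, and both are $O(1/(n\gamma_n))$. Hence $K_n=O(1/(n\gamma_n))$, and the bracket in $F_n$ is $O(\beta_n/(n\gamma_n))$. Lemma 2, together with (3), (7) and (8), now gives

$$w_nK_nZ_n\to0,\qquad w_nF_n\to-r.$$

Finally, set $P_n=\prod_{k\le n}(1-\beta_k)^{-1}$ and $p_n=P_n/w_n$. By (A7), $(P_n)\in\mathcal{GS}(b)$, so $(p_n)\in\mathcal{GS}(b-\omega)$ with $b-\omega>0$. Thus $(p_n)$ eventually increases to infinity, and

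$$\frac{P_nD_n-P_{n-1}D_{n-1}}{p_n-p_{n-1}}=\frac{n\beta_n}{b-\omega+o(1)}\,w_nF_n\to-\frac b{b-\omega}\,r.$$

By the Stolz–Cesàro theorem, applied to each coordinate, $w_nD_n=P_nD_n/p_n$ has the same limit. Since $w_nK_nZ_n\to0$, the lemma follows. ∎
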